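# Eluder dimension: how far can you localise it?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhtiari et al. (2025) localise the eluder dimension to move the curvature constant $\kappa=e^S$ of the logistic model from the leading term of a first-order regret bound into an additive term. We determine, up to factors logarithmic in $\kappa$ and the scale, the worst-case localised eluder dimension of this model at every radius and in every dimension. Its exponent is the cutoff rate of a Gaussian channel. The same function gives a lower bound on the additive term for every algorithm, as a function of the optimal cost. The unmodified $\ell$-UCB algorithm matches this bound, except possibly when the optimal cost is very small and the dimension is below $S^2$. In dimension $S$, for example, both worst-case quantities have order $\kappa^{0.387\ldots}$. The upper bounds come from treating an eluder sequence as a channel code.

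## 1 Introduction

Consider a $d$-dimensional logistic bandit whose parameter has norm at most $S$, and put $\kappa=e^S$. We ask how small the complexities can be in a guarantee
$$
R_n\le \sqrt{n\,\eta(a_\star)\,\Gamma_n}+\Gamma_n',
$$
where $\eta(a_\star)$ is the mean cost of the best action.

Bakhtiari et al. (2025) show that the global eluder dimension can grow like $\exp(\min\{S,d\}/4300)$, while the dimension localised at radius about $1/\kappa$ is nearly linear in $d$. This gives them $\Gamma_n\approx d^2$ and $\Gamma_n'\approx d^2\kappa$. Their results leave open the true exponent, the behaviour at intermediate radii, and how much of the additive $\kappa$ is necessary.

The answers are expressed through one function,
$$
K_d(x)=\exp\left\{\frac12\left(x+d-\sqrt{x^2+d^2}+d\log\frac{d+\sqrt{x^2+d^2}}{2d}\right)\right\}. \tag{1}
$$
Suppressing logarithms and powers of $S=\log\kappa$, our results are the following.

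1. *The localised eluder dimension.* At radius $\sigma\in[1/\kappa,1]$, its worst-case value is $d\,K_d(\log(\kappa\sigma))$. The worst-case global dimension is $d\,K_d(S)$ (Theorem 1).
2. *A lower bound for every algorithm.* When the optimal cost has logit $u_\star$, no learner avoids a regret of $d^2\eta(a_\star)K_d(S-u_\star)$ (Theorem 3).
3. *Optimality of $\ell$-UCB.* Its additive term matches this lower bound when $u_\star\ge-\min\{d,S\}/11$, and for all $|u_\star|\le S-4$ when $d\ge S^2$. In every case it is at most $d^2K_d(S-|u_\star|)$ (Theorem 5). The best worst-case additive term is therefore $d^2K_d(S)$.

### 1.1 Related work

*Logistic bandits.* Faury et al. (2020) moved $\kappa$ out of the leading term. Abeille et al. (2021) found the optimal leading term and asked whether the additive one can be improved. They improved it for special action sets, such as the ball. For arbitrary action sets, their additive term and that of Lee et al. (2024) are of order $d^2\kappa$ in the worst case.

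*Eluder dimensions.* The eluder dimension is due to Russo and Van Roy (2013), and its $\ell_1$ version to Liu et al. (2022). Ben Yahmed et al. (2026) give a locally sensitive variant for preference feedback, whose regret bound also has an additive term linear in $\kappa$.

*Lower bounds.* Hiding a good action in a spherical cap is an idea of Dong et al. (2019), and we take the use of orthogonal blocks from Bakhtiari et al. (2025). Jun et al. (2021) show that curvature must enter the sample complexity of pure exploration. Rajaraman et al. (2024) use mutual information to bound the burn-in of ridge bandits.

Bangachev et al. (2025) relate pairs of vectors separated by their inner products to spherical codes. Their dimension-free constraint is a counterpart of the limit $K_\infty(S)=\sqrt\kappa$. They constrain all off-diagonal inner products, whereas an eluder sequence constrains only those on one side of the diagonal.

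*Tools.* We use the positive random features of Choromanski et al. (2021), with a tuned variance as in Likhosherstov et al. (2022). We combine them with a pointwise potential of the kind used by Xie et al. (2023), and with the tilting step of the sphere-packing bound (Shannon et al., 1967). We know of no earlier use of these features to bound eluder dimensions.

## 2 Background on the logistic model & the cutoff rate

Throughout, $d\ge3$, $S\ge4$, $\kappa=e^S$ and $\mu(u)=1/(1+e^{-u})$. We write $B^d$ for the closed unit ball and $u_+=\max\{u,0\}$. The letter $C$ denotes a universal constant that may change between occurrences.

Let $\mathcal A\subset B^d$ be compact, let $\Theta\subset SB^d$ be compact and convex, and let $\theta_\star\in\Theta$. Action $a$ yields a cost in $[0,1]$ with mean $\eta(a)=\mu(\langle a,\theta_\star\rangle)$. The cost distribution is otherwise arbitrary. For an optimal action $a_\star$, write $u_\star=\langle a_\star,\theta_\star\rangle$. The regret of actions $A_1,\dots,A_n$ is $R_n=\sum_{t\le n}(\eta(A_t)-\eta(a_\star))$.

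The expected excess log-loss is $\bar\phi(a,\theta)=g(\langle a,\theta_\star\rangle,\langle a,\theta\rangle)$, where
$$
g(v,y)=\log(1+e^y)-\log(1+e^v)-\mu(v)(y-v)
$$
is the relative entropy between Bernoulli laws with logits $v$ and $y$.

**Definition.** A sequence $(a_t,\theta_t)_{t\le N}$ in $B^d\times SB^d$ is *$\beta$-consistent* if $\sum_{s<t}\bar\phi(a_s,\theta_t)\le\beta$ for every $t$. It is an *$\omega$-eluder sequence* if it is $\omega$-consistent and $\bar\phi(a_t,\theta_t)>\omega$ for every $t$. The localised eluder dimension $\dim^\sigma(\epsilon)$ of Bakhtiari et al. (2025) is the greatest length of an $\omega$-eluder sequence in $\mathcal A\times\Theta$ with $\omega\in[\epsilon,\sigma]$. The global dimension is $\dim^\infty(\epsilon)$.

For $x\ge0$ and any positive dimension, the function (1) has the variational form
$$
\log K_d(x)=\min_{0\le r<1}\Big\{\frac x2(1-r)-\frac d2\log(1-r^2)\Big\}. \tag{2}
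$$
The minimiser is $\rho=x/(d+\sqrt{x^2+d^2})$, which satisfies $2d\rho=x(1-\rho^2)$. With the same $\rho$, define
$$
E_d(x)=\frac x4(1-\rho)^2+\frac d2\big(\rho-\log(1+\rho)\big).
$$
For $d$ uses of a Gaussian channel with unit noise and total energy $2x$, $\log K_d(x)$ is the classical expression for the cutoff rate. The quantity $E_d(x)$ is the error exponent at the critical rate (Shannon, 1959; Gallager, 1968, Section 7.4). Our proofs use no coding theorem.

## 3 The localised eluder dimension at every radius

**Theorem 1.** *Let $0<\epsilon\le\sigma\le1$ and $x=(\log(\kappa\sigma))_+$. For every $(\mathcal A,\Theta,\theta_\star)$,*
$$
\dim^\sigma(\epsilon)\le Cd\log(\kappa/\epsilon)\,K_d(x)
\qquad\text{and}\qquad
\dim^\infty(\epsilon)\le CdS\log(\kappa/\epsilon)\,K_d(S).
$$
*For $\mathcal A=B^d$ and $\Theta=SB^d$, there is a $\theta_\star$ such that*
$$
\dim^\sigma(\epsilon)\ge \frac{d\,K_d(x)}{C(1+x)^3}.
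$$

The proof is in Appendix D. Taking $\sigma=1$ gives a matching lower bound for the global dimension. At $\sigma\le1/\kappa$ we recover the upper bound of Bakhtiari et al. (2025), since $K_d(0)=1$. When $d\ge S^2$, the dimension is $d\sqrt{1+\kappa\sigma}$ up to logarithms, so it begins to grow at their choice of radius.

The global exponent has three regimes.

| Regime | $K_d(S)$ |
|---|---|
| $d\ge S^2$ | $\sqrt\kappa$, up to a constant |
| $d=S$ | $\kappa^{0.387\ldots}$ |
| $d$ fixed, $S\to\infty$ | $(1+o(1))\,(eS/(2d))^{d/2}$ |

### 3.1 Why the cutoff rate appears: eluder sequences as codes

The long eluder sequences lie in the tail of the sigmoid, where $\bar\phi$ behaves like the exponential of an inner product. The next inequality controls such sequences. It is proved in Appendix B.

**Proposition 2 (Channel inequality).** *Let $x\in[0,2S]$ and $\gamma\in(0,1]$. Let $p_1,q_1,\dots,p_N,q_N\in\mathbb R^d$ satisfy $\|p_t\|^2\le S$ and $\|p_t+q_t\|^2\le2x$. Put*
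$$
k_{st}=e^{\langle p_s-p_t,q_t\rangle},\qquad
\Sigma=\max_t\sum_{s<t}e^{-\gamma(t-s)}k_{st},\qquad
J=\gamma N+\log(1/\gamma)+3S.
$$
*Then*

1. $N\le K_d(x)\,(1+\Sigma)\,J$;
2. $N\le 49S^2K_d(x)\,\big(2e^{-E_d(x)}+\Sigma\big)\,J$.

The idea is to send the codeword $p_t+q_t$ through Gaussian noise, and to give index $s$ the score $\exp(\langle p_s,w\rangle-\|p_s\|^2/2)$ on output $w$. When $t$ is sent, the expected ratio of score $s$ to score $t$ is exactly $k_{st}$. The eluder condition thus says that score $t$ tends to be comparable with the sum of all earlier scores. For a fixed output, few indices can have this property, because each one multiplies the running sum by a constant. The codewords can therefore be decoded to a short list, which limits their number.

## 4 The price of first-order regret bounds

Define
$$
\Pi(u)=\mu(u)\,K_d(S-u),\qquad |u|\le S.
$$

### 4.1 Regret lower bound for every algorithm

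**Theorem 3.** *Let $|u|\le S-4$. There is an action set $\mathcal A\subset B^d$ with the following property. For every learner and every $n$, there is a $\theta_\star\in SB^d$ with $u_\star=u$ such that, with Bernoulli costs,*
$$
\mathbb E R_n\ge\frac1C\min\Big\{n\,\mu(-u),\ \frac{d^2\,\Pi(u)}{S^8}\Big\}.
$$

The proof is in Appendix E. The learner may know $u$ and $n$.

**Corollary 4.** *In the setting of Theorem 3, suppose $D:=d^2\Pi(u)/S^8\ge1$, and let $n=\lceil D/\mu(-u)\rceil$. If a learner guarantees $\mathbb ER_n\le\sqrt{n\dot\mu(u)\Gamma_n}+\Gamma_n'$ whenever $u_\star=u$, then $\Gamma_n+\Gamma_n'\ge D/C$.*

*Proof.* We have $n\dot\mu(u)\le n\mu(-u)\le2D$, so $D/C\le\sqrt{2D\Gamma_n}+\Gamma_n'$. ∎

For $u\le0$ we have $\eta(a_\star)\le2\dot\mu(u)$, so the corollary covers the small-cost bounds of the introduction.

### 4.2 Regret upper bound for $\ell$-UCB

At time $t$, $\ell$-UCB keeps those $\theta\in\Theta$ whose cumulative log-loss is within $\beta_t$ of the minimum. It chooses $(A_t,\theta_t)$ to minimise $\langle a,\theta\rangle$ over actions and retained parameters. We use the widths of Bakhtiari et al. (2025),
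$$
\beta_t=\tfrac52+60(3S+1)\Big[d\log(1+8Sn)+\log\frac{e+\log(1+t)}{\delta}\Big].
$$

**Theorem 5.** *Fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, $\ell$-UCB satisfies*
$$
R_n\le C\sqrt{n\,\dot\mu(u_\star)\,d\beta_n\log(\kappa n)}+CS^3d\beta_n\,K_d(S-|u_\star|).
$$
*The factor $K_d(S-|u_\star|)$ may be replaced by $\Pi(u_\star)$ if $u_\star\ge-E_d(S-u_\star)$ or if $d\ge S^2$. The first condition holds whenever $u_\star\ge-\min\{d,S\}/11$.*

The proof is in Appendix F. The result does not follow by inserting Theorem 1 into the regret bound of Bakhtiari et al. (2025). That bound uses a single radius $\sigma$, and its additive term contains $1/\sigma$.

### 4.3 Discussion in the small-cost & small-reward regimes

Under either condition of Theorem 5, its additive term is within a factor $CS^{12}\log(Sn/\delta)$ of the term $d^2\Pi(u_\star)/S^8$ in Theorem 3. Taking $u_\star=0$ settles the worst case for all $d$ and $S$, to this accuracy.

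Bakhtiari et al. (2025) motivate localisation by instances with $u_\star\approx-S$. On these instances Theorem 5 has no exponential term, for any action set.

The leading term is symmetric in costs and rewards, but the additive term is not. By (2), the derivative of $\log K_d$ is $(1-\rho)/2$. Hence $\Pi$ falls locally like $\eta(a_\star)^{(1+\rho)/2}$ as the optimal cost shrinks, and like $(1-\eta(a_\star))^{(1-\rho)/2}$ as the optimal reward shrinks. Both are square roots when $d\gg S$. When $d\ll S$, a small cost helps much more than a small reward.

**Remark (What remains open).** If $d<S^2$ and $u_\star<-E_d(S-u_\star)$, our bounds are $\Pi(u_\star)$ and $K_d(S-|u_\star|)$, and we claim tightness for neither. In the coding analogy this range lies below the critical rate, where the error exponent of the Gaussian channel is not known in general. We have also not optimised the powers of $S$, which matter when $d$ is a small constant.

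## 5 Conclusion

For the logistic model, the cutoff rate of the Gaussian channel determines both what localisation gains at each radius and the worst-case additive regret. The factor $\kappa$ in that term improves to $K_d(S)\le\sqrt\kappa$ without any change to $\ell$-UCB, and no algorithm improves it further by more than logarithmic factors. The exact dependence on very small optimal costs in moderate dimension remains open.

# Appendices

## A Elementary estimates

**Lemma 6 (The loss).** *The function $g(v,\cdot)$ is convex with minimum $0$ at $v$. Also $g(v,y)=g(-v,-y)\le|y-v|$, and:*

1. *$g(v,y)\ge\frac1{22}e^{-|v|}\min\{(y-v)^2,1\}$. If $|y-v|\le1$, then $g(v,y)\le2e^{-|v|}(y-v)^2$.*
2. *If $y\ge v$, then $g(v,y)\le e^{-v}(y-v)$. If $y\le v$, then $g(v,y)\le e^{-y}$.*
3. *If $e^{-v}\le\frac18$ and $g(v,y)\le\frac18$, then $e^{-y}\le4g(v,y)+4e^{-v}$.*

*Proof.* The opening claims and part 2 follow from $g(v,y)=\int_v^y(\mu(s)-\mu(v))\,ds$ and $1-\mu(s)=\mu(-s)\le e^{-s}$.

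For $|y-v|\le1$, part 1 is Taylor's theorem with $e^{-|s|}/4\le\dot\mu(s)\le e^{-|s|}$. The lower bound extends to $|y-v|>1$ by monotonicity.

For part 3, let $p=\mu(-v)$ and $q=\mu(-y)$. Relative entropy dominates squared Hellinger distance, so $(\sqrt p-\sqrt q)^2\le g(v,y)$. Thus $q\le2p+2g(v,y)\le\frac12$, and $e^{-y}=q/(1-q)\le2q$. ∎

**Lemma 7 (The rate).** *For integers $k\ge1$ and $x\ge0$, the function $K_k(x)$ is at least $1$ and is nondecreasing in both arguments. Moreover:*

1. $e^{x/2-x^2/(8k)}\le K_k(x)\le e^{x/2}$.
2. *$K_{k+2}(x)\le(1+\frac{x}{2k})K_k(x)$ and $K_2(x)\ge x/4$.*
3. $\min\{k,x\}/11\le E_k(x)\le\log K_k(x)$.

*Proof.* The opening claims are clear from (2). For part 1, use $-\log(1-r^2)\ge r^2$ for the lower bound and $r=0$ for the upper bound.

Let $\rho$ be the minimiser in dimension $k$. Then $1/(1-\rho^2)=(k+\sqrt{k^2+x^2})/(2k)$, which lies in $[\frac x{2k},1+\frac x{2k}]$. Using $r=\rho$ in dimension $k+2$ proves the first claim of part 2. The second follows from $K_2(x)\ge1/(1-\rho^2)$.

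For part 3, the identity $2k\rho=x(1-\rho^2)$ gives $\log K_k(x)-E_k(x)=-\frac k2\log(1-\rho)\ge0$. Since $\rho-\log(1+\rho)\ge0.3\rho^2$ on $[0,1]$,
$$
E_k(x)\ge\min\{k,x\}\big(0.25(1-\rho)^2+0.15\rho^2\big)\ge\min\{k,x\}/11.\qquad∎
$$

**Lemma 8 (The sphere).** *Let $U$ be one coordinate of a uniform unit vector in $\mathbb R^k$, with $k\ge2$. Then, for $x\ge0$,*
$$
\chi_k(x):=\mathbb Ee^{-x(1-U)/2}\le\frac{1+x/2}{K_{k-1}(x)}.
$$

*Proof.* The density of $U$ at $s$ is proportional to $(1-s^2)^{(k-3)/2}$. Fix $r\in[0,1)$. In the integral over $s\in[r,1]$, substitute $1-s^2=(1-r^2)(1-y^2)$. Then $s\ge y$ and $ds\le(1-r^2)\,dy$, so $\mathbb P(U\ge r)\le(1-r^2)^{(k-1)/2}$. Hence
$$
\chi_k(x)\le e^{-x/2}+\frac x2\int_0^1e^{-x(1-r)/2}(1-r^2)^{(k-1)/2}\,dr.
$$
By (2), both $e^{-x/2}$ and the integrand are at most $1/K_{k-1}(x)$. ∎

## B Proof of the channel inequality, Proposition 2

Let $\rho$ be the minimiser in (2), and put $\tau=(1+\rho)/(1-\rho)$ and $c_t=p_t+q_t$. Let $P_t$ and $\nu$ be the densities of $\mathcal N(c_t,I)$ and $\mathcal N(0,\tau I)$. Define
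$$
F_s(w)=e^{\langle p_s,w\rangle-\|p_s\|^2/2},\qquad
\pi_t(w)=\frac{e^{\gamma t}F_t(w)}{\sum_{s\le t}e^{\gamma s}F_s(w)}.
$$

**The potential.** By $1-1/y\le\log y$ and telescoping, for every $w$,
$$
\sum_{t\le N}\pi_t(w)\le1+\log\sum_{s\le N}e^{\gamma(s-1)}F_s(w)-\log F_1(w).
$$
Write $w\sim\nu$ as $\xi+\sqrt{\tau-1}\,\xi'$, with $\xi$ and $\xi'$ independent standard Gaussian vectors. Then
$$
F_s(w)\le F_s(\xi)\exp\big(\sqrt{S(\tau-1)}\,\|\xi'\|\big).
$$
We have $\mathbb EF_s(\xi)=1$, $\mathbb E\|\xi'\|\le\sqrt d$ and $-\mathbb E\log F_1(w)\le S/2$. Also $d(\tau-1)=x(1+\rho)\le4S$ and $\sum_{s\le N}e^{\gamma(s-1)}\le e^{\gamma N}/\gamma$. Jensen's inequality now gives
$$
\sum_{t\le N}\int\nu\pi_t\le1+\gamma N+\log(1/\gamma)+2S+S/2\le J. \tag{3}
$$

**The contribution of one index.** The Gaussian moment generating function gives
$$
\int P_t\frac{F_s}{F_t}
=\exp\Big(\langle p_s-p_t,c_t\rangle+\tfrac12\|p_s-p_t\|^2-\tfrac12\|p_s\|^2+\tfrac12\|p_t\|^2\Big)=k_{st}.
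$$
Thus, for any measurable set $G$, Cauchy–Schwarz yields
$$
\Big(\int_G\sqrt{P_t\nu}\Big)^2\le\int_G\frac{P_t}{\pi_t}\cdot\int\nu\pi_t\le\big(P_t(G)+\Sigma\big)\int\nu\pi_t. \tag{4}
$$
Completing the square shows that $\sqrt{P_t\nu}=b_tQ_t$, where $Q_t$ is the density of $\mathcal N\big(\frac{1+\rho}2c_t,(1+\rho)I\big)$ and
$$
b_t^2=(1-\rho^2)^{d/2}e^{-(1-\rho)\|c_t\|^2/4}\ge1/K_d(x).
$$
Take $G=\mathbb R^d$ in (4), sum over $t$ and apply (3). This proves part 1.

**Restricting the output.** Let $X=\log(P_t/\nu)$. Under $Q_t$, write $w=\frac{1+\rho}2c_t+\sqrt{1+\rho}\,\xi$. Then
$$
X=\text{constant}+(1-\rho)\sqrt{1+\rho}\,\langle c_t,\xi\rangle-\rho\|\xi\|^2,
$$
so $\operatorname{Var}_{Q_t}X\le\|c_t\|^2+2d\rho^2\le3x\le6S$. Take $G=\{X\le\mathbb E_{Q_t}X+1\}$. Cantelli's inequality gives $Q_t(G)\ge1/(1+6S)\ge1/(7S)$.

Since $P_t=b_tQ_te^{X/2}$,
$$
P_t(G)\le b_t\,e^{(\mathbb E_{Q_t}X+1)/2}=e^{1/2-\mathrm{KL}(Q_t\|P_t)},
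$$
where
$$
\mathrm{KL}(Q_t\|P_t)=\frac{(1-\rho)^2}8\|c_t\|^2+\frac d2\big(\rho-\log(1+\rho)\big).
$$
The ratio $e^{-\mathrm{KL}(Q_t\|P_t)}/b_t^2$ increases with $\|c_t\|^2$, because $(1-\rho)/4\ge(1-\rho)^2/8$. At $\|c_t\|^2=2x$ it equals $K_d(x)e^{-E_d(x)}$. Dividing (4) by $b_t^2$ therefore gives
$$
\frac1{49S^2}\le K_d(x)\big(2e^{-E_d(x)}+\Sigma\big)\int\nu\pi_t.
$$
Summing over $t$ and applying (3) proves part 2. ∎

## C On the length of consistent sequences

For a sequence $(a_t,\theta_t)$, write
$$
v_t=\langle a_t,\theta_\star\rangle\qquad\text{and}\qquad y_t=\langle a_t,\theta_t\rangle.
$$
By Lemma 6, consistency is preserved when we pass to a subsequence, replace any $a_t$ by $-a_t$, or move any $\theta_t$ along the segment towards $\theta_\star$. The last device is also used by Bakhtiari et al. (2025). The next two lemmas adapt standard arguments of Russo and Van Roy (2013).

**Lemma 9 (Splitting).** *A $\beta$-consistent sequence can be partitioned into at most $1+\beta/\omega$ subsequences, each $\omega$-consistent.*

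*Proof.* Keep $\lceil\beta/\omega\rceil$ classes. Assign each index $t$ in turn to a class whose current members $s$ have the smallest total $\sum_s\bar\phi(a_s,\theta_t)$. That total is at most $\omega$. ∎

**Lemma 10 (Shallow steps).** *Let $\alpha\in(0,1]$. A $\beta$-consistent sequence with $e^{-|v_t|}\min\{(y_t-v_t)^2,1\}\ge\alpha$ for all $t$ has length at most $C(1+\beta/\alpha)\,d\log(S/\alpha)$.*

*Proof.* By Lemma 9, it suffices to bound the length $N$ of an $(\alpha/44)$-consistent such sequence by $Cd\log(S/\alpha)$. Lemma 6(1) gives
$$
\sum_{s<t}e^{-|v_s|}\min\{\langle a_s,\theta_t-\theta_\star\rangle^2,1\}\le\alpha/2.
$$
As $e^{-|v_s|}\ge\alpha$, none of these minima equals $1$.

Put $\tilde a_s=e^{-|v_s|/2}a_s$ and $V_t=\frac\alpha{8S^2}I+\sum_{s\le t}\tilde a_s\tilde a_s^\top$. Then
$$
\|\theta_t-\theta_\star\|_{V_{t-1}}^2\le\alpha\le\langle\tilde a_t,\theta_t-\theta_\star\rangle^2.
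$$
Hence $\|\tilde a_t\|_{V_{t-1}^{-1}}\ge1$ and $\det V_t\ge2\det V_{t-1}$. Comparing determinant and trace gives $2^{N/d}\le1+8S^2N/(\alpha d)$, which implies the claim. ∎

**Lemma 11 (Deep steps).** *Let $|u|\le S$. Suppose that a $\beta$-consistent sequence has $y_t\le u$ and $v_t\ge u_++\log L$ for all $t$. Its length is at most $C(1+\beta e^{u_+})M$ in each of the following cases:*

- *(a) $u\ge0$, with $L=8K_d(S-u)$ and $M=SL$;*
- *(b) $1-S\le u<0$, with $L=8K_d(S+u)$ and $M=S^3L$;*
- *(c) $-E_d(S-u)\le u<0$, with $L=700S^2e^uK_d(S-u)$ and $M=SL$.*

*Proof.* By Lemma 7, $L\ge8$ and $\log L\le CS$ in every case. Move each $\theta_t$ towards $\theta_\star$ until $y_t=u$. By Lemma 9, it suffices to show that $N\le CM$ when the sequence is $(e^{-u_+}/8)$-consistent.

Put $\zeta_{st}=4e^{u_+}\bar\phi(a_s,\theta_t)$. For $s<t$, Lemma 6(3) gives
$$
e^{u_+-\langle a_s,\theta_t\rangle}\le\zeta_{st}+4/L,\qquad\text{where}\quad\sum_{s<t}\zeta_{st}\le\tfrac12. \tag{5}
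$$
For $\lambda\in(0,1]$, set $p_t=\sqrt{\lambda S}\,a_t$ and $q_t=-\sqrt{\lambda/S}\,\theta_t$. Then $\|p_t+q_t\|^2\le2\lambda(S-u)$, so Proposition 2 applies with
$$
x=\lambda(S-u)\qquad\text{and}\qquad k_{st}=e^{\lambda(u-\langle a_s,\theta_t\rangle)}.
$$
We use $\sum_{j\ge1}e^{-\gamma j}\le1/\gamma$ to bound $\Sigma$.

*Cases (a) and (b).* Take $\lambda=1$ in (a), and $\lambda=(S+u)/(S-u)\ge1/(2S)$ in (b). In both cases $x=S-|u|$ and $L=8K$, where $K=K_d(x)$. We claim that
$$
k_{st}\le\zeta_{st}+\frac{1-\lambda/2}{K}.
$$
In (a), this is (5). In (b), we have $\lambda u=-(1-\lambda)x/2$, so the weighted AM–GM inequality gives
$$
k_{st}\le\lambda e^{-\langle a_s,\theta_t\rangle}+(1-\lambda)e^{-x/2}.
$$
The claim follows from (5) and $e^{-x/2}\le1/K$.

Choose $\gamma=\lambda/(6K)$. Then
$$
K(1+\Sigma)\le\frac{3K}2+\frac{1-\lambda/2}\gamma=\frac{1-\lambda/4}\gamma.
$$
Proposition 2(1) gives $N\le(1-\lambda/4)N+(\log(1/\gamma)+3S)/\gamma$. Hence $N\le CSK/\lambda^2\le CM$.

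*Case (c).* Take $\lambda=1$ and $\gamma=1/L$. By (5), $\Sigma\le\frac92e^u$, and by assumption $e^{-E_d(x)}\le e^u$. Proposition 2(2) gives
$$
N\le49\cdot\tfrac{13}2\,S^2e^uK_d(x)\,J\le\frac L2\Big(\frac NL+\log L+3S\Big).
$$
Hence $N\le CSL$. ∎

## D Proof of the eluder dimension bounds, Theorem 1

### D.1 Upper bounds

Consider an $\omega$-eluder sequence with $\omega\le1$, and change the signs of actions so that all $v_t\ge0$. Put $u=\log(1/\omega)$, $K=K_d((S-u)_+)$ and $\alpha=\omega/(8K)$.

If $|y_t-v_t|\le1$, then index $t$ meets the condition of Lemma 10, by Lemma 6(1). It also meets that condition if $|y_t-v_t|>1$ and $e^{-v_t}\ge\alpha$. There are at most $CKd\log(\kappa/\omega)$ indices of these two kinds.

Every other index has $v_t>u+\log(8K)$, which forces $u<S$. If $y_t\ge v_t$, then Lemmas 6(2) and 7(2) give
$$
g(v_t,y_t)\le\frac{\omega(S-u)}{8K}\le\omega,
$$
a contradiction. So $y_t<v_t$, and $\omega<g(v_t,y_t)\le e^{-y_t}$ gives $y_t<u$. By Lemma 11(a), there are at most $CSK$ such indices. Maximising over $\omega\in[\epsilon,\sigma]$ proves the first bound.

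A nonempty $\omega$-eluder sequence with $\omega>1$ has $\omega<2S$. By Lemma 9, it splits into at most $3S$ sequences that are $1$-eluder. This proves the second bound.

### D.2 Lower bound

If $x<7$, take $\theta_\star=0$ and the pairs $(e_i,Se_i)$, where $e_1,\dots,e_d$ is the standard basis. They form a $\sigma$-eluder sequence, since $g(0,S)=\log\cosh(S/2)>1$. As $K_d(x)\le e^{7/2}$, this suffices.

For the remaining case, and for Appendix E, we use the following family. Given $|u|<S$, put $h=S-u$ and $v=(S+u)/2$. For $z\in B^{d-1}$, let
$$
a_z=\Big(\sqrt{\tfrac vS},\ \sqrt{\tfrac h{2S}}\,z\Big)\in B^d,\qquad
\theta_z=S\Big(\sqrt{\tfrac vS},\ -\sqrt{\tfrac h{2S}}\,z\Big)\in SB^d.
$$
Then
$$
\langle a_z,\theta_{z'}\rangle=v-\tfrac h2\langle z,z'\rangle=u+\tfrac h2\big(1-\langle z,z'\rangle\big). \tag{6}
$$

Suppose $x\ge7$. Take $u=\log(1/\sigma)-1$, so that $h=x+1\ge8$, and take $\theta_\star=\theta_0$. For unit vectors $z,z'$ with $r=\langle z,z'\rangle$, the symmetry of $g$ gives
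$$
\bar\phi(a_z,\theta_{z'})=\log\big(1+e\sigma e^{-h(1-r)/2}\big)-\log(1+e^{-v})-\mu(-v)\,hr/2.
$$

*Loss at the new action.* By concavity, $\log(1+e\sigma)\ge\sigma\log(1+e)$. Therefore
$$
\bar\phi(a_z,\theta_z)\ge\sigma\big(\log(1+e)-(1+h/2)e^{1-h/2}\big)\ge\sigma(1.31-0.25)>\sigma.
$$

*Loss at earlier actions.* Fix a $k$-dimensional subspace containing $z$, and let $z'$ be uniform on its unit sphere. The linear term has mean zero, so $\mathbb E\bar\phi(a_z,\theta_{z'})\le e\sigma\chi_k(h)$.

Thus, given unit vectors $z_1,\dots,z_{t-1}$ in this subspace with $(t-1)e\chi_k(h)\le1$, some unit vector $z_t$ in it has $\sum_{s<t}\bar\phi(a_{z_s},\theta_{z_t})\le\sigma$. The loss vanishes when $z\perp z'$, so sequences from orthogonal subspaces can be concatenated. By Lemma 8, for $2\le k\le d-1$,
$$
\dim^\sigma(\epsilon)\ge\Big\lfloor\frac{d-1}k\Big\rfloor\frac{K_{k-1}(h)}{eh}.
$$

If $d-1\le h^2$, take $k=d-1$ and use Lemma 7(2), noting that $d\,(1+\frac h{2(d-2)})\le Ch^2$. Otherwise take $k=\lfloor h^2\rfloor$, for which Lemma 7(1) gives $K_{k-1}(h)\ge K_d(h)/e$. In both cases the right-hand side is at least $dK_d(h)/(Ch^3)$, and $K_d(h)\ge K_d(x)$. ∎

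## E Proof of the regret lower bound, Theorem 3

Use the family (6), with $\mathcal A=\{a_z:\|z\|=1\}$ and $\theta_\star=\theta_Z$ for a random unit vector $Z$. The optimal logit is $u$. By conditioning on its internal randomness, we may take the learner to be deterministic. Write its actions as $a_{z_t}$.

We have $h\le2S$ and $v\ge u_++2$. If $\langle z_t,Z\rangle\le1/S$, the logit played is at least $v-1$. The regret in that round is then at least
$$
\mu(-u)-\mu(1-v)\ge\Big(1-\frac2{1+e}\Big)\mu(-u)\ge\frac{\mu(-u)}3.
$$
It therefore suffices to find a law for $Z$ and a real $T$ with $\mu(-u)T\ge d^2\Pi(u)/(CS^8)$ such that
$$
\mathbb P\big(\langle z_t,Z\rangle\le1/S\big)\ge\tfrac14\qquad\text{for all }t\le T+1. \tag{7}
$$
Indeed, (7) gives average regret at least $\mu(-u)\min\{n,T\}/12$. Let $k=d-1$, and let $C_0$ be a large universal constant.

**The case $k\le C_0S^3$.** Take $Z$ uniform on the sphere. Let $z_1',z_2',\dots$ be the choices of the learner when every observed cost is $1$. These do not depend on $Z$, and the actual run follows them until a zero cost appears.

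By (6), the probability of a zero cost before round $t$ is at most
$$
\sum_{s<t}\mathbb E\,e^{-\langle a_{z'_s},\theta_Z\rangle}=(t-1)e^{-u}\chi_k(h).
$$
Since $\mathbb P(\langle z_t',Z\rangle\le0)=\frac12$, condition (7) holds with $T=e^u/(4\chi_k(h))$. Lemmas 7(2) and 8 give
$$
\mu(-u)T=\frac{\mu(u)}{4\chi_k(h)}\ge\frac{\Pi(u)}{4(1+S)^2}\ge\frac{d^2\Pi(u)}{CS^8}.
$$

**The case $k>C_0S^3$.** Take $Z$ uniform on $\{\pm k^{-1/2}\}^k$. Put $T=k^2e^v/(100S^4)$ and $m=\lfloor T\rfloor+1\le2T$. Since $\mu(-u)e^v=\mu(u)e^{h/2}\ge\Pi(u)$, this $T$ is large enough.

Let $B$ be the event that $|\langle z_t,Z\rangle|>1/S$ for some $t\le m$. Consider a modified environment in which $\langle z,Z\rangle$ is clipped to $[-1/S,1/S]$ before it enters (6). The two environments can be coupled to agree until an action that triggers $B$ is chosen. Thus $\mathbb P(B)$ is the same in both, and we work in the modified one.

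There, all logits lie in $[v-1,v+1]$, where $\dot\mu\le e^{1-v}$. Flipping coordinate $i$ of $Z$ changes the logit in round $t$ by at most $2S|z_{t,i}|/\sqrt k$. Let $H$ be the history of the first $m$ rounds, let $\mathbb P_Z$ be its law given $Z$, and let $Z^{(i)}$ be the flipped vector. The chain rule, Taylor's theorem and $\|z_t\|=1$ give
$$
\sum_{i\le k}\mathrm{KL}(\mathbb P_Z\|\mathbb P_{Z^{(i)}})\le m\cdot\frac{e^{1-v}}2\cdot\frac{4S^2}k\le\frac{0.12\,k}{S^2}.
$$
The coordinates of $Z$ are independent and relative entropy is convex, so
$$
I(Z;H)\le\sum_iI(Z_i;H\mid Z_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_Z\|\mathbb P_{Z^{(i)}})\le\frac{0.06\,k}{S^2}.
$$

Under the product of the marginal laws of $Z$ and $H$, Hoeffding's inequality bounds the probability of $B$ by $2me^{-k/(2S^2)}$. This is at most $e^{-k/(4S^2)}$, because $\log(2m)\le2\log k+S\le k/(4S^2)$ for large $C_0$. The data-processing inequality for the indicator of $B$ yields
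$$
\mathbb P(B)\le\frac{I(Z;H)+\log2}{k/(4S^2)}\le\frac12.
$$
This proves (7). ∎

## F Proof of the regret upper bound, Theorem 5

We use one result of Bakhtiari et al. (2025, Appendices D and F). With the stated widths, the following holds with probability at least $1-\delta$. For every $t\le n$, the parameter $\theta_\star$ is retained and $\sum_{s<t}\bar\phi(A_s,\theta_t)\le4\beta_t$.

On this event, $(A_t,\theta_t)_{t\le n}$ is $\beta$-consistent with $\beta=4\beta_n\ge1$. Optimism gives $y_t\le u_\star\le v_t$. Write $\Delta_t=v_t-u_\star$, $r_t=\mu(v_t)-\mu(u_\star)$ and $\dot\mu_\star=\dot\mu(u_\star)$.

Choose a case of Lemma 11. For (a) or (c) take $u=u_\star$, and for (b) take $u=\max\{u_\star,1-S\}$. In each case $y_t\le u$ and $r_t\le\mu(-u_\star)\le e^{-u_+}$. We divide the rounds into four groups.

**Rounds with $\Delta_t\le1$.** Here $r_t\le4e\dot\mu_\star\Delta_t$. Put $\Gamma=d\beta\log(\kappa n)$. For $\varepsilon\in[1/n,1]$, Lemma 10 with $\alpha=\dot\mu_\star\varepsilon^2/e$ shows that at most $C\Gamma/(\dot\mu_\star\varepsilon^2)$ of these rounds have $\Delta_t\ge\varepsilon$. Integrating over $\varepsilon$, for any $\varepsilon_0\ge1/n$,
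$$
\sum_{t:\Delta_t\le1}\Delta_t\le n\varepsilon_0+\frac{C\Gamma}{\dot\mu_\star\varepsilon_0}.
$$
With $\varepsilon_0=\sqrt{\Gamma/(n\dot\mu_\star)}$, their regret is at most $C\sqrt{n\dot\mu_\star\Gamma}$.

**Rounds with $\Delta_t>1$ and $v_t<0$.** Fix an integer $j\in[0,S]$. Lemma 10 with $\alpha=e^{-j-1}$ allows at most $C\beta e^jdS$ such rounds with $-j-1\le v_t<-j$. Each has $r_t\le e^{-j}$. Summing over $j$ gives regret at most $C\beta dS^2$.

**Rounds with $\Delta_t>1$ and $0\le v_t<u_++\log L$.** Lemma 10 with $\alpha=e^{-u_+}/L$ bounds their number by $C\beta e^{u_+}LdS$. Their regret is at most $C\beta dSL$.

**Rounds with $v_t\ge u_++\log L$.** Lemma 11 bounds their number by $C\beta e^{u_+}M$. Their regret is at most $C\beta M$.

Altogether,
$$
R_n\le C\sqrt{n\dot\mu_\star\Gamma}+C\beta\,(dS^2+dSL+M).
$$
Cases (a) and (b), together with $K_d(1)\le2$, give the first claim of the theorem.

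Next, note that $\mu(u_\star)\ge\frac12\min\{1,e^{u_\star}\}$. If $u_\star\ge-E_d(S-u_\star)$, then $\Pi(u_\star)\ge\frac12$ by Lemma 7(3), and cases (a) and (c) give the bound with $\Pi(u_\star)$. If $d\ge S^2$, Lemma 7(1) gives
$$
K_d(S-|u_\star|)\le e^{(S-|u_\star|)/2}\le2\sqrt e\,\Pi(u_\star).
$$
Finally, Lemma 7(3) shows that $u_\star\ge-\min\{d,S\}/11$ implies $u_\star\ge-E_d(S-u_\star)$. ∎
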